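\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Had}{\mathsf{H}}
\newcommand{\nn}[1]{\|#1\|_{2,V}}

\begin{document}

\title{Convergence and divergence of proper orthogonal decomposition approximations in Banach space norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locke and Singler showed that proper orthogonal decomposition (POD) approximations computed in a Hilbert space $X$ converge in $L^2(\cO;V)$ whenever the data belongs to this space and $V\subset X$ is a second Hilbert space. We determine how far this result extends when $\cO$ is a $d$-dimensional cube and $V$ is a real separable Banach space. We prove that some POD inner product gives convergence for all data if and only if $V$ is a weak Hilbert space in the sense of Pisier. The Hilbert space assumption can therefore be weakened, but no inner product works for $V=W^{m,p}$ with $p\neq2$. For these spaces and every inner product, the worst case amplification of the data norm by $r$ modes lies between $r^{\theta}/4$ and $r^{\theta}$, where $\theta=|1/2-1/p|$, and the critical H\"older exponent in time or parameters for convergence is $d\theta$. If $L^2(\cO;V)$ is replaced by any other space $W^{k,q}(\cO;V)$ with $q<\infty$, convergence for all data holds only when the norms of $X$ and $V$ are equivalent on $V$.
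\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) produces low dimensional spaces for reduced order models from time or parameter dependent data $w$. The modes are computed in one Hilbert space $X$, but the analysis of the reduced model involves the data approximation error $w-\Pi_r^Xw$ in other norms. Extending \cite{Singler14,IliescuWang14}, Locke and Singler \cite{LS} found an exact formula for this error in a general Hilbert space seminorm. In particular, if $V\subset X$ is a Hilbert space and $w\in L^2(\cO;V)$, then the POD singular values $\sigma_k$ and modes $\varphi_k$ satisfy
\begin{equation}\label{eq:LS}
\int_\cO\|w(t)-\Pi_r^Xw(t)\|_V^2\,dt=\sum_{k>r}\sigma_k^2\|\varphi_k\|_V^2\longrightarrow0 .
\end{equation}
The only requirement on the data is that it has finite norm in the space where the error is measured.

It is natural to ask for the same conclusion in other norms. Nonlinear problems lead to $L^p$ norms and maximum norms of POD approximations, which have been estimated using inverse inequalities \cite{GNR22} or additional spatial smoothness \cite{Hackbusch13}. Time dependent problems also lead to norms containing time derivatives.

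In this work, we characterize the separable Banach spaces $V$ for which the convergence in \eqref{eq:LS} can be obtained for all data by some choice of $X$. They are exactly the weak Hilbert spaces of Pisier \cite{Pisier88}. This class is strictly larger than the class of spaces isomorphic to a Hilbert space, but it contains no Sobolev space with exponent $p\ne2$. For Sobolev spaces we find the sharp rate of growth and the critical smoothness in $t$. We also show that the $L^2$ norm in $t$ cannot be replaced by another $W^{k,q}$ norm, except in the trivial case. The counterexamples are constructed for an arbitrary given $X$, so they cannot be avoided by adjusting the POD inner product.

Earlier positive results include Hilbert space estimates for singular value and Karhunen--Lo\`eve expansions \cite{AliNouy,Steinwart}. The closest negative results concern the particular choice $X=L^2$. For a periodic traveling wave $w(t,x)=g(x-t)$, POD in $L^2$ retains the largest Fourier coefficients of $g$. For this procedure, divergence in $L^p$, the exponent $|1/2-1/p|$, and related smoothness conditions are known \cite{CF98,Temlyakov98,KT03}. Jeong and Townsend \cite{JT} study pointwise divergence for continuous kernels. These examples depend on the $L^2$ inner product. A classical theorem of Kwapie\'n \cite{Kwapien72} characterizes Hilbert spaces through general orthogonal series with vector coefficients. It does not decide our question, because the orthogonal system in POD is determined by the data, and the answer turns out to be different. Two steps below adapt arguments from greedy approximation \cite{Woj00,DKK03}, and the positive result uses theorems of Johnson and Pisier \cite{JP} and Pisier \cite{Pisier82}.

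The paper is organized as follows. Section~\ref{sec:background} contains background material, and Section~\ref{sec:main} gives the assumptions and main results. Section~\ref{sec:properties} establishes two properties of POD. The divergence and convergence results are proved in Sections~\ref{sec:divergence} and~\ref{sec:convergence}, and Section~\ref{sec:examples} treats spaces that arise for PDE data. An auxiliary estimate for weak Hilbert spaces is proved in Appendix~\ref{sec:appendix}.

\section{Background}\label{sec:background}

\subsection{Functional Analysis Background}\label{sec:FA}

All spaces are real unless stated otherwise.

\textbf{Weak Hilbert Spaces:} For a Banach space $V$, define
\[
D_n(V)=\sup\big\{|\det[y_i(x_j)]_{i,j=1}^n|:\ \|x_j\|_V\le1,\ \|y_i\|_{V^*}\le1\big\}.
\]
The space is a \emph{weak Hilbert space} if there is a constant $\Gamma$ with $D_n(V)\le\Gamma^n$ for all $n$. Hilbert spaces have $\Gamma=1$. The $2$-convexified Tsirelson space is a separable weak Hilbert space that is not isomorphic to a Hilbert space \cite[Chapter 13]{Pisier89}. Weak Hilbert spaces are reflexive \cite[Chapter 14]{Pisier89}, so their duals are weak Hilbert spaces with the same $\Gamma$. They do not contain the spaces $\ell_1^n$ uniformly, as one sees by choosing $[y_i(x_j)]$ to be a multiple of a Hadamard matrix.

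We need two elementary facts. First, if $\dim V=\infty$, then $D_n(V)$ is nondecreasing: add a unit vector annihilated by $y_1,\dots,y_n$ and a functional norming it. Second, if $V=V_0\oplus V_1$ with $V_0$ a closed weak Hilbert subspace and $\dim V_1<\infty$, then $V$ is a weak Hilbert space. Indeed, the matrix above splits as $A_0+A_1$, and its determinant is a signed sum of at most $4^n$ products of complementary minors of $A_0$ and $A_1$.

\begin{theorem}[Johnson and Pisier \cite{JP}]\label{thm:JP}
If $V$ is a weak Hilbert space, there is a constant $C_1$ such that for every finite dimensional $E\subset V$ some operator $T:V\to V$ satisfies $T|_E=I$, $\|T\|\le C_1$, and $\operatorname{rank}T\le C_1\dim E$.
\end{theorem}

\textbf{Random Sums:} For a finite family $x=(x_i)$ in $V$, let
\[
\rho(x)=\Big(\EE\Big\|\sum_i\varepsilon_ix_i\Big\|_V^2\Big)^{1/2},
\]
where the $\varepsilon_i$ are independent uniform signs. Define $\gamma(x)$ in the same way with standard Gaussian variables. Neither quantity increases if the $x_i$ are multiplied by scalars in $[-1,1]$. Kahane's inequality bounds the $L^4$ norm of $\sum\varepsilon_ix_i$ by an absolute constant times $\rho(x)$.

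If $V$ does not contain the spaces $\ell_1^n$ uniformly, two more results apply. By a theorem of Maurey and Pisier, $\rho$ and $\gamma$ are equivalent, with constants depending only on $V$; see \cite[Chapters 11--14]{DJT}. By Pisier's $K$-convexity theorem \cite{Pisier82}, there is $b\ge1$ such that
\begin{equation}\label{eq:Kconvex}
\|R_m\|\le b^m\quad\text{on }L^2(\{-1,1\}^M;V)\text{ for all $m$ and $M$},
\end{equation}
where $R_m$ is the projection onto the Walsh functions of degree $m$.

\subsection{Continuous POD}

Let $\cO=(0,1)^d$, let $S=L^2(\cO)$, and let $X$ be a separable Hilbert space. For data $w\in L^2(\cO;X)$, the POD operator $K:S\to X$ is $Kf=\int_\cO f(t)w(t)\,dt$. Its rank $s_X$ is called the rank of $w$. A singular value decomposition (SVD) of $K$ gives
\[
w=\sum_{k=1}^{s_X}\sigma_kf_k\varphi_k,\qquad \sigma_1\ge\sigma_2\ge\dots>0,
\]
with $\{f_k\}\subset S$ and $\{\varphi_k\}\subset X$ orthonormal. Let $\Pi_r^X$ be the orthogonal projection onto the span $X_r$ of the first $\min\{r,s_X\}$ modes $\varphi_k$. We call $w^r=\Pi_r^Xw$ a \emph{POD approximation} of order $r$. It is a best approximation of $w$ in $L^2(\cO;X)$ by data of rank at most $r$ \cite[Appendix A]{LS}, and it is independent of the choice of SVD if $\sigma_r>\sigma_{r+1}$.

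If $w$ has finite rank and all the $\sigma_k$ are equal, we call $w$ \emph{flat}. Every orthonormal basis of $\mathcal R(K)$ is then a set of POD modes, so $Qw$ is a POD approximation for every orthogonal projection $Q$ on $\mathcal R(K)$.

\section{Main Assumptions, Notation, and New Results}\label{sec:main}

\subsection{Assumptions and Notation}

\begin{quote}
\textbf{Main assumption:} $V$ is an infinite dimensional separable Banach space. A \emph{POD space} for $V$ is a separable Hilbert space $X$ in which $V$ is continuously embedded.
\end{quote}

We write $\nn{\cdot}$ for the norm of $L^2(\cO;V)$, and $f\cdot u=\sum_kf_ku_k$ for finite families $(f_k)\subset S$ and $(u_k)\subset V$. Orthogonality of vectors, and the notation $E^\perp$, always refer to $X$.

A finite rank operator on $S$ acts on $L^2(\cO;V)$ through its integral kernel, and this action commutes with bounded operators on $V$. If $w\in L^2(\cO;V)$, then $\sigma_k\varphi_k=\int_\cO f_kw\,dt$ belongs to $V$, and
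\begin{equation}\label{eq:temporal}
w^r=P_rw,
\end{equation}
where $P_r$ is the orthogonal projection of $S$ onto the span of the $f_k$ with $k\le\min\{r,s_X\}$.

\begin{definition}
Let $\cW$ be a normed space of functions on $\cO$. We say \emph{POD in $X$ converges in $\cW$} if $w^r\to w$ in $\cW$ for all $w\in\cW\cap L^2(\cO;X)$ and every choice of SVD. We say it \emph{diverges in $\cW$} if there exists $w\in\cW\cap L^2(\cO;X)$ such that, for every choice of SVD, $\|w^r\|_\cW\to\infty$ along a subsequence.
\end{definition}

\subsection{An Overview of the New Results}

\begin{theorem}\label{thm:main}
Let $V$ satisfy the main assumption.
\begin{enumerate}
\item If $V$ is not a weak Hilbert space, then POD in $X$ diverges in $L^2(\cO;V)$ for every POD space $X$.
\item If $V$ is a weak Hilbert space, there exists a POD space $X$ such that POD in $X$ converges in $L^2(\cO;V)$.
\end{enumerate}
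\end{theorem}

\begin{remark}
In \cite{LS}, the error is measured through an operator $L:\mathcal D(L)\subset X\to Y$. If $L$ is closed and $Y$ is a separable Banach space, item 1 applies to $V=\mathcal D(L)$ with the graph norm. Thus $L\Pi_r^Xw\to Lw$ in $L^2(\cO;Y)$ can hold for all $w\in L^2(\cO;\mathcal D(L))$ only if $\mathcal D(L)$ is a weak Hilbert space.
\end{remark}

\begin{theorem}\label{thm:time}
Let $X$ be a POD space for $V$, let $k\ge0$ be an integer, and let $1\le q<\infty$, with $(k,q)\ne(0,2)$. If the norms of $X$ and $V$ are equivalent on $V$, then POD in $X$ converges in $W^{k,q}(\cO;V)$. Otherwise it diverges in this space.
\end{theorem}

Section~\ref{sec:examples} gives more precise results for Sobolev spaces with exponent $p$. With $\theta=|1/2-1/p|$, Theorem~\ref{thm:growth} shows that the worst case ratio $\nn{w^r}/\nn{w}$ equals $r^\theta$ to within a factor of $4$, and Theorem~\ref{thm:smooth} shows that the critical H\"older exponent in $t$ is $d\theta$. Theorem~\ref{thm:W} identifies the POD spaces between $V$ and $V'$ that give convergence in the standard parabolic solution space.

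\section{POD Properties}\label{sec:properties}

The first property shows that POD can attach a vector to a function of $t$ that did not multiply it in the data.

\begin{lemma}\label{lem:swap}
Let $f_1,\dots,f_n,g_1,\dots,g_n$ be orthonormal in $S$. Let $u_k,v_k\in X$ satisfy $\|u_k\|_X=\|v_k\|_X=\tau>0$ and $(u_k,v_k)_X\ge0$, and suppose the spaces $\operatorname{span}\{u_k,v_k\}$, $1\le k\le n$, are mutually orthogonal. Then the data $w=f\cdot u+g\cdot v$ has the POD approximation
\[
w^n=\tfrac12(f+g)\cdot(u+v).
\]
\end{lemma}

\begin{proof}
We have $w=\frac12(f+g)\cdot(u+v)+\frac12(f-g)\cdot(u-v)$. The functions $(f_k\pm g_k)/\sqrt2$ are orthonormal. The vectors $(u_k\pm v_k)/\sqrt2$ are orthogonal, with squared norms $\tau^2\pm(u_k,v_k)_X$. This gives an SVD in which the terms with plus signs can be listed first.
\end{proof}

The second property combines finite rank examples into a single example. A similar argument is used for greedy approximation in \cite{Woj00}.

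\begin{lemma}\label{lem:hump}
Let $\cW$ be a Banach space continuously embedded in $L^2(\cO;X)$. Suppose that for every open cube $\cO'\subset\cO$, finite dimensional $E\subset X$, and $M\ge1$, there is finite rank data $z\in\cW$ that vanishes outside $\cO'$, takes values in $E^\perp$, and has a POD approximation $z^r\in\cW$ with $\|z^r\|_\cW>M\|z\|_\cW$. Then POD in $X$ diverges in $\cW$.
\end{lemma}

\begin{proof}
Replacing $z$ by $z+\epsilon z^r$ for small $\epsilon>0$, we may assume $\sigma_r>\sigma_{r+1}$. Choose such data $z_j$ and orders $r_j$ inductively, on disjoint cubes and with mutually orthogonal ranges. Since $M$ is arbitrary, we can scale $z_j$ so that $\|z_j^{r_j}\|_\cW\ge j$ while $\|z_j\|_\cW$ is as small as we wish. We require $\|z_j\|_\cW\le2^{-j}$, and we require every singular value of $z_j$ to be less than all the positive singular values of $z_1,\dots,z_{j-1}$.

Let $w=\sum_jz_j$. Listing the SVDs of the $z_j$ in succession gives an SVD of $w$. At the order $r=r_j+\sum_{i<j}\operatorname{rank}z_i$ there is a gap in the singular values, and $w^r=\sum_{i<j}z_i+z_j^{r_j}$. Hence $\|w^r\|_\cW\ge j-1$.
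\end{proof}

We can move data to any cube $\cO'\subset\cO$ by an $L^2$-normalized dilation and translation, followed by extension by zero. This preserves inner products in $S$ and the norm $\nn{\cdot}$, and it commutes with POD approximation.

\section{Divergence of POD Approximations}\label{sec:divergence}

\subsection{Banach Space Norms}

We show that a uniform bound for POD approximations, in any inner product, forces the determinant condition.

\begin{proposition}\label{prop:necessity}
Let $X$ be a POD space for $V$. Suppose $\nn{w^r}\le\Lambda\nn{w}$ for all finite rank $w\in L^2(\cO;V)$ and all of their POD approximations. Then $D_n(V)\le(1056\Lambda^4)^{2n}$ for all $n$.
\end{proposition}

\begin{proof}
Note that $\Lambda\ge1$. Let $x_1,\dots,x_{2n}\in V$ and $y_1,\dots,y_{2n}\in V^*$ have norms at most one, and assume $A=[y_j(x_i)]_{j,i}$ is invertible. Choose orthonormal $\chi_1,\dots,\chi_{2n}\in S$ with disjoint supports, and consider the data and its SVD
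\[
w=\sum_{i=1}^{2n}\chi_ix_i=\sum_{k=1}^{2n}\sigma_kf_k\varphi_k,\qquad\nn{w}\le\sqrt{2n}.
\]
Set $\tau=\sigma_n$ and $b_k=\sigma_{n+k}\varphi_{n+k}$ for $1\le k\le n$. We use the first $n$ modes to prove that
\begin{equation}\label{eq:tail}
\nn{g\cdot b}\le132\Lambda^4\nn{w}\quad\text{for every orthonormal family }g_1,\dots,g_n\in S.
\end{equation}

\emph{Step 1: Flatten the first $n$ singular values.} The numbers $m_k=\tau/\sigma_k$ are nondecreasing and $m_n=1$. Summation by parts, as used for greedy bases in \cite{DKK03}, gives
\[
z:=\tau\sum_{k=1}^nf_k\varphi_k=w^n-\sum_{k<n}(m_{k+1}-m_k)w^k .
\]
Therefore $\nn{z}\le2\Lambda\nn{w}$.

\emph{Step 2: Rotate the first $n$ modes.} If $Q$ is an orthogonal projection on $X_n$, then $2Q-I$ maps flat data with range $X_n$ to data of the same kind, and it multiplies $\nn{\cdot}$ by at most $3\Lambda$. Every orthogonal map $U$ on $X_n$ is a product of two maps of the form $2Q-I$, since a plane rotation is a product of two reflections. Hence $\nn{Uz}\le18\Lambda^3\nn{w}$.

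Let $U$ be Haar distributed and set $v_k=\tau U\varphi_k$. By rotation invariance, $\EE\|\sum_kc_kv_k\|_V^2=\mu^2|c|^2$ for some $\mu$ and all $c\in\mathbb R^n$. Thus $\EE\nn{h\cdot v}^2=\mu^2\sum_k\|h_k\|_S^2$ for any $h_1,\dots,h_n\in S$. Comparing with the choice $h_k=f_k$, we obtain
\begin{equation}\label{eq:haar}
\EE\nn{h\cdot v}\le18\Lambda^3\nn{w}\quad\text{whenever }\|h_k\|_S\le1\text{ for all }k.
\end{equation}

\emph{Step 3: Apply Lemma~\ref{lem:swap}.} Let $\alpha_k=(1-\sigma_{n+k}^2/\tau^2)^{1/2}$ and $u_k=b_k+\alpha_kv_k$. The vectors $u_k,v_k$ satisfy the assumptions of the lemma. Set $\tilde f_k=f_{n+k}$, and move the families $\tilde f$ and $g$ to two disjoint cubes. Restricting the POD approximation in the lemma to the second cube gives
\[
\nn{g\cdot(u+v)}\le2\Lambda\big(\nn{\tilde f\cdot u}+\nn{g\cdot v}\big).
\]
Writing $\alpha v=(\alpha_kv_k)$, we deduce
\[
\nn{g\cdot b}\le3\Lambda\big(\nn{\tilde f\cdot b}+\nn{\tilde f\cdot\alpha v}+\nn{g\cdot v}\big)+\nn{g\cdot\alpha v}.
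\]
Here $\nn{\tilde f\cdot b}=\nn{w-w^n}\le2\Lambda\nn{w}$. Taking expectations and using \eqref{eq:haar} for the other three terms proves \eqref{eq:tail}.

\emph{Step 4: Bound the determinant.} We have $\sigma_k\varphi_k=\sum_i(\chi_i,f_k)_Sx_i$, and the matrix $O=[(\chi_i,f_k)_S]$ is orthogonal. Thus $AO=[A_1\ A_2]$, where each block has $n$ columns and $A_2=[y_j(b_k)]$. Fischer's inequality gives
\[
|\det A|\le\det(A_1^TA_1)^{1/2}\det(A_2^TA_2)^{1/2}.
\]
The first factor is at most the product of the $n$ largest singular values of $A$. This product is the spectral norm of the matrix of $n\times n$ minors of $A$, so it is at most $\binom{2n}{n}D_n(V)\le4^nD_n(V)$.

The second factor is at most $(\nu/n)^n$, where $\nu$ is the sum of the singular values of $A_2$. There is a matrix $[c_{jk}]$ with orthonormal columns such that $\nu=\sum_{j,k}c_{jk}y_j(b_k)$. The functions $g_k=\sum_jc_{jk}\chi_j$ are orthonormal, so \eqref{eq:tail} gives
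\[
\nu\le\sum_{j=1}^{2n}\Big\|\sum_kc_{jk}b_k\Big\|_V\le\sqrt{2n}\,\nn{g\cdot b}\le264\Lambda^4n.
\]
We conclude that $D_{2n}(V)\le(1056\Lambda^4)^nD_n(V)$. Since $D_1(V)=1$, we have $D_n(V)\le(1056\Lambda^4)^n$ when $n$ is a power of two. Monotonicity gives the result for all $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
For finite dimensional $E\subset X$, the subspace $V\cap E^\perp$ is closed and has finite codimension in $V$. By Section~\ref{sec:FA}, it is not a weak Hilbert space. Proposition~\ref{prop:necessity} shows that $\nn{z^r}/\nn{z}$ is unbounded over finite rank data with values in this subspace. Such data can be moved to any cube, and Lemma~\ref{lem:hump} applies.
\end{proof}

\subsection{Other Norms in Time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Suppose the two norms are equivalent. The data takes values in the closed span of its modes, and so do its weak derivatives. Since $\partial^\alpha w^r=\Pi_r^X\partial^\alpha w$, dominated convergence gives the first statement.

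Now suppose they are not equivalent. Then they are not equivalent on any subspace $V\cap E^\perp$ with $\dim E<\infty$, since otherwise this subspace, and hence $V$, would be closed in $X$. We apply Lemma~\ref{lem:hump} to $\cW=W^{k,q}(\cO;V)\cap L^2(\cO;X)$, with the sum of the two norms.

Fix $\cO'$, $E$, and $M$. The $W^{k,q}$ and $L^2$ norms are not equivalent on the test functions on a cube; use oscillations if $k\ge1$ and dilations if $k=0$. Using two disjoint congruent cubes in $\cO'$, we can therefore find orthonormal $f,g\in C_c^\infty(\cO')$ with disjoint supports and $\|g\|_{W^{k,q}}>2M\|f\|_{W^{k,q}}$.

Take orthonormal $u,v\in V\cap E^\perp$, with $v$ fixed and $\|u\|_V\to\infty$. For $z=fu+gv$, Lemma~\ref{lem:swap} gives
\[
\frac{\|z^1\|_\cW}{\|z\|_\cW}\longrightarrow\frac{\|f+g\|_{W^{k,q}}}{2\|f\|_{W^{k,q}}}>M.
\]
Thus POD diverges in $\cW$. POD approximations are bounded in $L^2(\cO;X)$, so the divergence takes place in $W^{k,q}(\cO;V)$.
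\end{proof}

\section{Convergence of POD Approximations}\label{sec:convergence}

We use the following auxiliary estimate, which is proved in Appendix~\ref{sec:appendix}.

\begin{proposition}\label{prop:structure}
Let $V$ be a separable weak Hilbert space. There is a constant $C_0\ge1$ such that for every $r\ge1$ some operator $T:V\to V$ satisfies $\|T\|\le C_0$, $\operatorname{rank}T\le C_0\sqrt r$, and
\[
\nn{P(I-T)z}\le C_0\nn{z}
\]
for all $z\in L^2(\cO;V)$ and all orthogonal projections $P$ on $S$ of rank at most $r$.
\end{proposition}

By \eqref{eq:temporal}, this controls $(I-T)w^r$ for any POD space. We choose $X$ so that POD reproduces the remaining $O(\sqrt r)$ coordinates of the data almost exactly.

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 2]
For $n\ge1$, let $T_n$ be the operator in Proposition~\ref{prop:structure} for $r=4^n$. Using an Auerbach basis of its range, we obtain at most $C_02^n$ functionals $y_{n,i}$, $i\ge1$, of norm at most $C_0$, such that
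\[
\|T_nv\|_V\le\sum_i|y_{n,i}(v)|.
\]
Add one more functional $y_{n,0}$ of norm one for each $n$, chosen so that $\{y_{n,0}\}_{n\ge1}$ separates the points of $V$. List all of these functionals as $y_1,y_2,\dots$ in order of increasing $n$. Those with first index at most $n$ occupy the first $J_n\le3C_02^n$ positions. Let $X$ be the completion of $V$ in the norm
\[
\|v\|_X^2=\sum_{j\ge1}4^{-j}y_j(v)^2 .
\]
This is a POD space for $V$.

Let $w\in L^2(\cO;V)$, and let $P$ be the orthogonal projection of $S$ onto the span of the functions $y_j(w)$, $j\le r$. Then $Pw$ has rank at most $r$. Also, $y_j(w-Pw)=(I-P)y_j(w)$ vanishes for $j\le r$, and its norm is at most $C_0\nn{w}$ for all $j$. The optimality of POD gives $\|w-w^r\|_{L^2(\cO;X)}\le C_02^{-r}\nn{w}$, and therefore
\[
\|y_j(w-w^r)\|_S\le C_02^{j-r}\nn{w}\quad\text{for all }j.
\]
For $r\ge2$, choose $n$ with $4^{n-1}<r\le4^n$. Since $J_n\le6C_0\sqrt r$, we have
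\begin{equation}\label{eq:head}
\nn{T_n(w-w^r)}\le2C_02^{J_n-r}\nn{w}\longrightarrow0\quad\text{as }r\to\infty.
\end{equation}
For any $z\in L^2(\cO;V)$, equation \eqref{eq:temporal} and Proposition~\ref{prop:structure} give
\begin{equation}\label{eq:rest}
\nn{(I-T_n)(w-w^r)}\le(1+2C_0)\nn{w-z}+(1+C_0)\nn{(I-P_r)z}.
\end{equation}

Take $z=Tw$, where $T$ is a fixed finite rank operator on $V$. If $f\in S$ is orthogonal to all the $f_k$, then $\int_\cO fw\,dt$ vanishes in $X$, and hence in $V$. Thus $y(w)$ lies in the closed span of the $f_k$ for every $y\in V^*$. It follows that the last term of \eqref{eq:rest} tends to zero.

Finally, approximate $w$ by a simple function $\tilde w$, and use Theorem~\ref{thm:JP} to choose $T$ with $T\tilde w=\tilde w$. Then $\nn{w-Tw}\le(1+C_1)\nn{w-\tilde w}$, which can be made arbitrarily small. Together, \eqref{eq:head} and \eqref{eq:rest} show that $\nn{w-w^r}\to0$.
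\end{proof}

\section{Examples}\label{sec:examples}

In the first two examples, $\Omega$ is a nonempty open subset of a Euclidean space, $m\ge0$ is an integer, and $1\le p\le\infty$. We give $W^{m,p}(\Omega)$ its usual norm, the $\ell^p$ sum of the $L^p$ norms of the derivatives. We call $V$ a \emph{Sobolev space with exponent $p$} if it is a separable closed subspace of $W^{m,p}(\Omega)$ containing $C_c^\infty(\Omega)$, and we set
\[
\theta=|1/2-1/p|.
\]
This includes $C(\overline\Omega)$ and $C^1(\overline\Omega)$ for smooth bounded $\Omega$, with $p=\infty$.

\subsection{Example 1: Growth in Sobolev Norms}

Let $\Lambda_r(X,V)$ be the supremum of $\nn{w^r}/\nn{w}$ over all nonzero $w\in L^2(\cO;V)$ and all of their POD approximations of order $r$. The perturbation in the proof of Lemma~\ref{lem:hump} shows that the supremum is unchanged if we only allow data for which $w^r$ is unique.

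\begin{theorem}\label{thm:growth}
Let $V$ be a Sobolev space with exponent $p$. For every POD space $X$ and every $r\ge1$,
\[
\tfrac14r^\theta\le\Lambda_r(X,V)\le r^\theta .
\]
\end{theorem}

The upper bound follows from \eqref{eq:temporal} and a standard interpolation estimate.

\begin{lemma}\label{lem:interp}
Let $A:S\to S$ have rank at most $r$ and norm at most one. Its norm on $L^2(\cO;V)$ is at most $r^{1/2}$ for every Banach space $V$, and at most $r^\theta$ for a Sobolev space with exponent $p$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the norm is at most the $L^2$ norm of the kernel of $A$, which is at most $r^{1/2}$. For a Hilbert space $V$ the norm is at most one. Both bounds also hold for complex spaces. The Riesz--Thorin theorem for mixed norms gives the bound $r^\theta$ on $L^2(\cO;L^p)$ for $1\le p\le2$, and duality gives it for $2<p<\infty$. The case $p=\infty$ is the first bound. Finally, $V$ is isometric to a subspace of an $L^p$ space.
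\end{proof}

For the lower bound, we find a subspace on which both norms are known explicitly.

\begin{lemma}\label{lem:flat}
Let $V$ be a Sobolev space with exponent $p$, let $X$ be a POD space, and let $E\subset X$ be finite dimensional. For every $n$ there are orthogonal vectors $e_1,\dots,e_n\in V\cap E^\perp$, with equal $X$ norms, such that $\|\sum_ic_ie_i\|_V=\|c\|_{\ell^p}$ for all $c\in\mathbb R^n$.
\end{lemma}

\begin{proof}
Take $2n$ disjoint balls in $\Omega$. In the $i$th ball, choose a test function $a_i$ with $\|a_i\|_V=1$ that is orthogonal to $E$ and to $a_1,\dots,a_{i-1}$. Reorder so that $\|a_i\|_X$ is nondecreasing, and set $\tau=\|a_n\|_X$. For $i\le n$, the intermediate value theorem gives $e_i\in\operatorname{span}\{a_i,a_{n+i}\}$ with $\|e_i\|_V=1$ and $\|e_i\|_X=\tau$. These vectors are orthogonal and have disjoint supports.
\end{proof}

Let $N\ge2$ be a power of two. The normalized Sylvester--Hadamard matrix $\Had$ of order $N$ is symmetric and orthogonal, with trace zero and entries $\pm N^{-1/2}$. Regard it as an operator on the span of $N$ vectors $e_i$ from the lemma. Then $Q=(I+\Had)/2$ is an orthogonal projection of rank $N/2$. Set $x_i=e_i$ if $p\le2$, and $x_i=N^\theta\Had e_i$ if $p>2$. The $x_i$ are orthogonal with equal $X$ norms, and $\|\Had x_i\|_V=N^\theta$. We have
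\begin{equation}\label{eq:family}
\|x_i\|_V=1,\qquad\tfrac12(N^\theta-1)\le\|Qx_i\|_V\le N^\theta,\qquad\|(I-Q)x_i\|_V\le N^\theta .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:growth}]
Choose a power of two $N$ with $N/2\le r<N$, and apply Lemma~\ref{lem:flat} with $n=2N$. The construction above gives $x_1,\dots,x_N$ and $Q$ from the first $N$ vectors, and $x_{N+1},\dots,x_{2N}$ from the others. For orthonormal $\chi_i\in S$ with disjoint supports, the data $w=\sum_{i\le2N}\chi_ix_i$ is flat and $\nn{w}=\sqrt{2N}$.

We may take $X_r$ to be spanned by the range of $Q$ and $r-N/2$ of the vectors $x_i$ with $i>N$. By \eqref{eq:family}, $\nn{w^r}\ge\frac12\sqrt N(N^\theta-1)$. Hence $3\Lambda_r(X,V)\ge r^\theta-1$. Adding the inequality $\Lambda_r(X,V)\ge1$ completes the proof.
\end{proof}

\subsection{Example 2: Smooth Data}

Smoothness in $t$ restores convergence without any additional spatial regularity. For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, write $C^s$ for the H\"older space $C^{k,\alpha}(\overline\cO;V)$.

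\begin{theorem}\label{thm:smooth}
Let $V$ be a Sobolev space with exponent $p\ne2$, and let $X$ be any POD space.
\begin{enumerate}
\item If $s>d\theta$ and $w\in C^s$, then $w^r\to w$ in $L^2(\cO;V)$ and $\nn{w^r}\le C\|w\|_{C^s}$, where $C$ depends only on $d$, $s$, and $\theta$. The same holds for an arbitrary $V$ satisfying the main assumption if $\theta$ is replaced by $1/2$.
\item There is data $w$ whose POD approximations do not converge in $L^2(\cO;V)$ for any choice of SVD, and which belongs to $C^s$ for all $0<s<d\theta$. If $d\theta$ is not an integer, then also $w\in C^{d\theta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We use a dyadic decomposition, as in Bernstein's theorem on Fourier series. Let $\pi_j$ be the piecewise Taylor approximation of $w$ of degree $k$ on the dyadic cubes of side $2^{-j}$. Set $z_0=\pi_0$ and $z_j=\pi_j-\pi_{j-1}$. Then $w=\sum_jz_j$ and $\nn{z_j}\le C2^{-js}\|w\|_{C^s}$.

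The orthogonal projection $B_j$ of $S$ onto these piecewise polynomials has rank at most $C2^{jd}$ and fixes $z_j$. Lemma~\ref{lem:interp} with $A=P_rB_j$ gives
\[
\nn{P_rz_j}\le C2^{j(d\theta-s)}\|w\|_{C^s}.
\]
Summing over $j$ proves the bound. The projections $P_r$ converge strongly on $S$ and each $z_j$ has finite rank, so $P_rz_j$ converges in $L^2(\cO;V)$ as $r\to\infty$. By dominated convergence, so does $w^r=\sum_jP_rz_j$. The limit is $w$, since $w^r\to w$ in $L^2(\cO;X)$.

2. Let $\psi$ be the $d$-fold tensor product of a compactly supported orthonormal wavelet of class $C^{d+1}$ \cite{Daubechies}, supported in $[0,2^{j_0}]^d$. For $j\ge1$, set $N_j=2^{jd}$ and
\[
\chi_{j,i}(t)=2^{(j+j_0)d/2}\psi(2^{j+j_0}t-2^{j_0}i),\qquad i\in\{0,\dots,2^j-1\}^d .
\]
These functions are orthonormal in $S$, and for fixed $j$ they are supported in distinct dyadic cubes. By Lemma~\ref{lem:flat}, we can choose families $(x_{j,i})_i$ and projections $Q_j$ as in \eqref{eq:family}, with $N=N_j$ and with mutually orthogonal spans. Define
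\[
z_j=N_j^{-1/2-\theta}\sum_i\chi_{j,i}x_{j,i},\qquad
w=\sum_{j\ge1}\big(\lambda_jQ_jz_j+\lambda_j'(I-Q_j)z_j\big).
\]
Each $z_j$ is flat; let $\tau_j$ be its singular value. We choose $\lambda_j,\lambda_j'\in[1,1+N_j^{-\theta}]$ so that all the numbers $\lambda_j\tau_j$ and $\lambda_j'\tau_j$ are distinct.

By \eqref{eq:family}, $\|\lambda_jQ_jx_{j,i}+\lambda_j'(I-Q_j)x_{j,i}\|_V\le3$. Hence the derivatives of order $\ell\le d+1$ of the $j$th term of $w$ are bounded in $V$ by $C2^{j(\ell-d\theta)}$. For $\ell<d\theta$, the increments of the derivatives of $w$ of order $\ell$ over a distance $h$ are therefore at most $C\sum_j2^{j(\ell-d\theta)}\min\{1,2^jh\}$. This gives the stated H\"older regularity.

The term $\lambda_jQ_jz_j$ is exactly the part of the SVD of $w$ belonging to the singular value $\lambda_j\tau_j$. It is thus a difference of two POD approximations whose orders tend to infinity with $j$. By \eqref{eq:family}, its norm in $L^2(\cO;V)$ is at least $\frac12(1-N_j^{-\theta})$. Hence $(w^r)$ is not a Cauchy sequence.
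\end{proof}

For instance, if $d=1$ and $w$ is Lipschitz continuous in time with values in $C^1(\overline\Omega)$, then $\int_0^1\|\nabla\Pi_r^Xw\|_{L^\infty}^2\,dt$ is bounded independently of $r$ and $X$.

\subsection{Example 3: The Parabolic Solution Space}

Let $d=1$, let $V\subset H\subset V'$ be a Gelfand triple of infinite dimensional separable Hilbert spaces, and let
\[
W=\{w\in L^2(0,1;V):\ w'\in L^2(0,1;V')\}
\]
with its usual norm.

\begin{theorem}\label{thm:W}
Let $X$ be a Hilbert space with $V\subset X\subset V'$, where the embeddings are continuous and dense. If $X=V'$ with equivalent norms, then POD in $X$ converges in $W$. Otherwise it diverges in $W$.
\end{theorem}

\begin{proof}
If $X=V'$, then $w^r\to w$ in $L^2(0,1;V)$ by \eqref{eq:LS}, and $(w^r)'=\Pi_r^Xw'\to w'$ in $L^2(0,1;V')$ as in the proof of Theorem~\ref{thm:time}.

Otherwise the embedding $X\to V'$ does not have closed range, so it is not bounded below on any closed subspace of $X$ of finite codimension. The elements of $V$ in such a subspace are dense in it. Given $E$ and $M$, we can therefore choose orthonormal $u,v\in V\cap E^\perp$ with $\|u\|_{V'}>(2M+1)\|v\|_{V'}$. Take orthonormal $f,g\in C_c^\infty(\cO')$, with $f$ fixed and $\|g'\|_S\to\infty$. For $z=fu+gv$, Lemma~\ref{lem:swap} gives
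\[
\frac{\|z^1\|_W}{\|z\|_W}\longrightarrow\frac{\|u+v\|_{V'}}{2\|v\|_{V'}}>M,
\]
and Lemma~\ref{lem:hump} applies.
\end{proof}

For $V=H_0^1(\Omega)$ and $H=L^2(\Omega)$, the space $W$ consists of the weak solutions of the heat equation with initial value in $L^2$ and source in $L^2(0,1;H^{-1})$. Thus both usual choices, $X=L^2$ and $X=H_0^1$, fail in $W$ for some weak solution, while $X=H^{-1}$ never does.

\section{Conclusions}

We showed that the convergence result \eqref{eq:LS} extends, for a suitable POD inner product, precisely to the weak Hilbert spaces. We also showed that it does not extend to other $W^{k,q}$ norms in time unless the two spatial norms are equivalent. For Sobolev spaces with $p\ne2$, the worst case growth rate and the critical smoothness in $t$ are the same for all POD inner products.

Some questions remain. The inner product in Section~\ref{sec:convergence} is specially constructed, and we have not described all the inner products that work for a given weak Hilbert space. Theorem~\ref{thm:smooth} does not cover the endpoint $s=d\theta$ when this number is an integer. Finally, the counterexamples are worst case data, and better results may hold for the solutions of a fixed unforced equation.

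\appendix
\section{An Estimate for Weak Hilbert Spaces}\label{sec:appendix}

Here we prove Proposition~\ref{prop:structure}. Johnson showed that, for each $n$, a weak Hilbert space has a subspace of finite codimension whose $n$-dimensional subspaces are uniformly Euclidean \cite[Chapter 14]{Pisier89}. Nielsen and Tomczak-Jaegermann \cite{NTJ} obtained quantitative results for Banach lattices. We need a polynomial bound on the codimension without a lattice assumption. We use this bound only as a tool and make no claim of priority for it; a full proof is included because we have no published reference. As in Johnson's argument, the idea is to average many non-Euclidean configurations.

Throughout, $V$ is a separable weak Hilbert space, and $C$ denotes constants depending only on $V$. Each lemma also holds with $V$ and $V^*$ interchanged.

\begin{lemma}\label{lem:det}
Let $x_1,\dots,x_n\in V$, $y_1,\dots,y_n\in V^*$, and $A_{ij}=y_i(x_j)$.
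\begin{enumerate}
\item Suppose $n$ is a power of two, and $|A_{ii}|\ge a>0$ and $\sum_{j\ne i}|A_{ij}|\le|A_{ii}|/2$ for all $i$. Then $a\le2\Gamma n^{-1}(\sum_j\|x_j\|^2)^{1/2}\rho(y)$.
\item In general, $\sum_i|A_{ii}|\le16\Gamma n^{1/4}(\sum_j\|x_j\|^4)^{1/4}\rho(y)+2\sum_{i\ne j}|A_{ij}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Gershgorin's theorem gives $|\det A|\ge(a/2)^n$. Let $[h_{ji}]$ be a Hadamard matrix with entries $\pm1$, and let $\tilde y_j=\sum_ih_{ji}\varepsilon_iy_i$. For some choice of signs, $n^{-1}\sum_j\|\tilde y_j\|^2\le\rho(y)^2$. Now
\[
n^{n/2}|\det A|=|\det[\tilde y_i(x_j)]|\le\Gamma^n\prod_j\|\tilde y_j\|\,\|x_j\|,
\]
and the arithmetic-geometric mean inequality gives the result.

2. The indices with $|A_{ii}|\le2\sum_{j\ne i}|A_{ij}|$ contribute at most the last term. Let $a_1\ge a_2\ge\cdots$ be the remaining values of $|A_{ii}|$. Apply item 1 to the first $m$ of these indices, for $m$ a power of two, and use H\"older's inequality. By monotonicity, $a_m\le4\Gamma m^{-3/4}(\sum_j\|x_j\|^4)^{1/4}\rho(y)$ for every $m$. Now sum over $m$.
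\end{proof}

For a random vector $\xi$ in $V$, write $\|\xi\|_q=(\EE\|\xi\|^q)^{1/q}$ and $\omega(\xi)=\sup_{\|y\|\le1}(\EE\,y(\xi)^2)^{1/2}$. The next lemma is a known consequence of Pisier's work \cite{Pisier82}; we derive it from \eqref{eq:Kconvex}.

\begin{lemma}\label{lem:hoeffding}
Let $\xi_1,\dots,\xi_M$ be independent and finitely valued, and let $\eta$ be a $V$-valued function of them with mean zero. Then $\|\sum_l\EE[\eta\,|\,\xi_l]\|_2\le C\|\eta\|_2$.
\end{lemma}

\begin{proof}
We work in the complexification of $V$, where \eqref{eq:Kconvex} holds with a larger $b$. Let $\EE_l$ denote integration in $\xi_l$, and set $G_z=\prod_l(\EE_l+z(I-\EE_l))$ for $z\in\mathbb C$. Then $G_zG_{z'}=G_{zz'}$, and the sum in the lemma is the coefficient of $z$ in $G_z\eta$.

Let $\xi^{1},\xi^{-1}$ be independent copies of $(\xi_l)$, and set $F(\varepsilon)=\eta(\xi^\varepsilon)$, where $\xi^\varepsilon=(\xi_l^{\varepsilon_l})_l$. We have
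\[
\sum_m(2z-1)^mR_mF(\varepsilon)=\sum_{\varepsilon'}F(\varepsilon')\prod_l\frac{1+(2z-1)\varepsilon_l\varepsilon_l'}2 .
\]
The conditional expectation of the right side given $\varepsilon$ and $\xi^\varepsilon$ is $(G_z\eta)(\xi^\varepsilon)$. Hence $\|G_z\|\le2$ if $|2z-1|\le1/(2b)$, and in particular if $z=e^{i\phi}/2$ with $|\phi|\le1/(2b)$. Taking $N$th powers with $N=\lceil2\pi b\rceil$ gives $\|G_z\|\le2^N$ on the whole circle $|z|=2^{-N}$. Cauchy's estimate proves the lemma with $C=4^N$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\xi_1,\dots,\xi_M$ be independent copies of a symmetric, finitely valued random vector $\xi$ in $V$. Then
\[
\Big\|\sum_l\xi_l\Big\|_2\le C\sqrt M\,\|\xi\|_4+2M^2\omega(\xi).
\]
\end{lemma}

\begin{proof}
Choose a $V^*$-valued function $\eta$ of $(\xi_1,\dots,\xi_M)$ with $\|\eta\|_2\le1$ and $\EE\langle\eta,\sum_l\xi_l\rangle=\|\sum_l\xi_l\|_2$. We may replace $\eta$ by its odd part. Then the random functionals $\eta_l=\EE[\eta\,|\,\xi_l]$ are independent and symmetric, so Lemma~\ref{lem:hoeffding} gives
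\[
\EE\rho(\eta_1,\dots,\eta_M)^2=\Big\|\sum_l\eta_l\Big\|_2^2\le C.
\]
Also, $\|\sum_l\xi_l\|_2=\sum_l\EE\,\eta_l(\xi_l)$, and independence gives $\EE|\eta_l(\xi_m)|\le\omega(\xi)$ for $l\ne m$. Apply item 2 of Lemma~\ref{lem:det} to the $\xi_l$ and $\eta_l$, take expectations, and use H\"older's inequality.
\end{proof}

Let $B$ and $B^*$ be the closed unit balls of $V$ and $V^*$. They are compact and metrizable in the weak topologies.

\begin{lemma}\label{lem:measure}
For every Borel probability measure $\nu$ on $B^*$ and every integer $N\ge1$, there is a closed subspace of $V$ of codimension less than $N$ on which $\int y(x)^2\,d\nu(y)\le3\Gamma^2N^{-1}\|x\|^2$.
\end{lemma}

\begin{proof}
Otherwise we can choose unit vectors $x_1,\dots,x_N$ inductively so that the functions $y\mapsto y(x_j)$ are orthogonal in $L^2(\nu)$, with squared norms greater than $3\Gamma^2/N$. Andr\'eief's formula for their Gram determinant gives the contradiction
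\[
\Big(\frac{3\Gamma^2}N\Big)^N<\frac1{N!}\int\det[y_i(x_j)]^2\,d\nu(y_1)\cdots d\nu(y_N)\le\frac{\Gamma^{2N}}{N!}\le\Big(\frac{e\Gamma^2}N\Big)^N.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:codim}
There is $\delta>0$ such that, for every power of two $n$, some closed subspace of $V$ of codimension at most $Cn^{17}$ has the property that any $n$ unit vectors in it satisfy $\rho(x_1,\dots,x_n)\ge\delta\sqrt n$.
\end{lemma}

\begin{proof}
Let $0<\delta\le1$; the constants $C$ in this proof do not depend on $\delta$. With $C_1$ from Theorem~\ref{thm:JP}, set
\[
\beta=1+C_1,\qquad M=\lceil144\beta^2n^4\rceil,\qquad\kappa=\delta M^{-2}.
\]
Let $N$ be the least integer with $3\Gamma^2(1+\beta^2)n/N<\kappa^2$. Then $N\le C\delta^{-2}n^{17}$. Suppose every closed subspace of codimension at most $\beta N$ contains $n$ unit vectors with $\rho(x)<\delta\sqrt n$. We show that this is impossible if $\delta$ is small enough.

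\emph{Step 1: Construct a random family.} Call $(x_i,y_i)_{i\le n}$ \emph{admissible} if
\[
\|x_i\|=y_i(x_i)=1,\qquad\|y_i\|\le\beta,\qquad\rho(x)<\delta\sqrt n .
\]
Associate to it the continuous function $\Psi(y,x)=\sum_i(y(x_i)^2+y_i(x)^2)$ on $B^*\times B$.

Let $\pi$ be a probability measure on $B^*\times B$. Applying Lemma~\ref{lem:measure} to its two marginals gives subspaces $F\subset V$ and $G\subset V^*$. The latter is the annihilator of some $E\subset V$ with $\dim E<N$. Let $T$ be the operator from Theorem~\ref{thm:JP} for $E$. By our supposition, there are unit vectors $x_i\in F\cap\ker T$ with $\rho(x)<\delta\sqrt n$. Let $y_i$ be a norming functional of $x_i$ composed with $I-T$. Then $y_i\in G$, the family is admissible, and $\int\Psi\,d\pi<\kappa^2$.

It follows that some finite convex combination of the functions $\Psi$ is less than $\kappa^2$ everywhere. Otherwise, the Hahn--Banach theorem would separate their convex hull from the open set $\{h\in C(B^*\times B):\max h<\kappa^2\}$, giving a probability measure $\pi$ with $\int\Psi\,d\pi\ge\kappa^2$ for all $\Psi$.

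Select an admissible family at random using the weights of this combination, and multiply each pair $(x_i,y_i)$ by an independent sign. The random vectors $x_i$, $y_i$, and $\sum_ix_i$ are symmetric, and each satisfies $\omega\le\kappa$. Kahane's inequality gives $\|\sum_ix_i\|_4\le C\delta\sqrt n$.

\emph{Step 2: Add independent copies.} Let $(x_{il},y_{il})_{i\le n}$, $l\le M$, be independent copies of the random family. Set $\tilde x_i=\sum_lx_{il}$ and $\tilde y_i=\sum_ly_{il}$. Lemma~\ref{lem:sum} and invariance under sign changes give
\begin{equation}\label{eq:moments}
\EE\|\tilde y_i\|^2\le CM,\qquad\EE\rho(\tilde x)^2=\Big\|\sum_l\sum_ix_{il}\Big\|_2^2\le C\delta^2nM .
\end{equation}

Write $[\tilde y_j(\tilde x_i)]=MI+\Delta$. For $i\ne j$, the terms $y_{jl}(x_{il})$, $l\le M$, are independent, symmetric, and bounded by $\beta$. For $i=j$ they equal one. Each term $y_{jl}(x_{im})$ with $l\ne m$ has mean absolute value at most $\beta\kappa$. Therefore
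\[
\EE\sum_{i,j}|\Delta_{ij}|\le n^2(\beta\sqrt M+\beta\kappa M^2)\le2\beta n^2\sqrt M\le M/6 .
\]
With probability at least $1/2$, we have $\sum_{i,j}|\Delta_{ij}|\le M/3$. On this event, item 1 of Lemma~\ref{lem:det}, with $V$ and $V^*$ interchanged, gives
\[
\frac{2M}3\le\frac{2\Gamma}n\Big(\sum_j\|\tilde y_j\|^2\Big)^{1/2}\rho(\tilde x).
\]
Taking expectations and using \eqref{eq:moments} yields $M/3\le C\delta M$. This is false for a sufficiently small $\delta$ depending only on $V$.
\end{proof}

\begin{lemma}\label{lem:orthonormal}
For every $r\ge1$ there is a closed subspace $F\subset V$ of codimension at most $C\sqrt r$ such that $\nn{h\cdot u}\le C\rho(u)$ for all $u_1,\dots,u_r\in F$ and all orthonormal $h_1,\dots,h_r\in S$.
\end{lemma}

\begin{proof}
Choose a power of two $n$ with $2r^{1/34}\le n<4r^{1/34}$, and let $F$ be the subspace from Lemma~\ref{lem:codim}. Its codimension is at most $C\sqrt r$.

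Suppose $x_1,\dots,x_n\in F$ and $\sum_j\|x_j\|^2=1$. Repeat each unit vector $x_j/\|x_j\|$ exactly $m_j=\lfloor2n\|x_j\|^2\rfloor$ times. The resulting list has at least $n$ entries. Combining the Gaussian coefficients of repeated entries shows that the value of $\gamma$ for this list is at most $\sqrt{2n}\,\gamma(x)$. Hence $\delta\sqrt n\le C\sqrt n\,\rho(x)$. By homogeneity,
\begin{equation}\label{eq:cotype}
\sum_j\|x_j\|^2\le C_2\,\rho(x)^2
\end{equation}
for any $n$ vectors in $F$, with $C_2$ depending only on $V$. Given $n^{k+1}$ vectors, split them into $n$ groups of size $n^k$ and apply \eqref{eq:cotype} to the randomly signed sums of the groups. By induction, \eqref{eq:cotype} holds for $n^k$ vectors with constant $C_2^k$. Since $n^{68}\ge2r^2$, it holds for $2r^2$ vectors with constant $C_2^{68}$.

For $a\in\mathbb R^r$, write $u(a)=\sum_ka_ku_k$. The convex cone generated by the pairs $(aa^T,\|u(a)\|^2)$ with $|a|=1$ is closed, and it lies in a space of dimension $r(r+1)/2+1\le2r^2$. It contains
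\[
\int_\cO\big(h(t)h(t)^T,\|u(h(t))\|^2\big)\,dt=\big(I,\nn{h\cdot u}^2\big).
\]
Carath\'eodory's theorem gives at most $2r^2$ vectors $a_j\in\mathbb R^r$ with $\sum_ja_ja_j^T=I$ and $\sum_j\|u(a_j)\|^2=\nn{h\cdot u}^2$. The first identity implies $\gamma((u(a_j))_j)=\gamma(u)$. The result now follows from the extended form of \eqref{eq:cotype} and the equivalence of $\rho$ and $\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Let $F\subset V$ and $G\subset V^*$ be given by Lemma~\ref{lem:orthonormal}; its estimate also applies to families of fewer than $r$ vectors. By Theorem~\ref{thm:JP} and reflexivity, there are operators $T_1,T_2$ on $V$, of norm at most $C$ and rank at most $C\sqrt r$, such that $T_1$ is the identity on the annihilator of $G$ and $T_2^*$ is the identity on the annihilator of $F$. Then $(I-T_1)^*$ maps into $G$, and $I-T_2$ maps into $F$. Define $T$ by $I-T=(I-T_2)(I-T_1)$. It satisfies the required norm and rank bounds.

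Let $(h_k)$ be an orthonormal basis of the range of $P$. Set $v_k=(I-T_1)\int_\cO h_kz\,dt$, so that $P(I-T)z=\sum_kh_k(I-T_2)v_k$. The estimate for $F$, followed by \eqref{eq:Kconvex} for $R_1$ on $V^*$, gives
\[
\nn{P(I-T)z}\le C\rho(v)\le C\sup\Big\{\sum_ky_k(v_k):\ y_k\in V^*,\ \rho(y)\le1\Big\}.
\]
For $\rho(y)\le1$, the estimate for $G$ gives
\[
\sum_ky_k(v_k)=\int_\cO\Big\langle\sum_kh_k(t)(I-T_1)^*y_k,\ z(t)\Big\rangle\,dt\le C\nn{z}.\qedhere
\]
\end{proof}

\end{document}
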